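\documentclass[preprint]{elsarticle}
\usepackage[colorlinks=true]{hyperref}
\usepackage{amssymb,amsmath,amsthm,booktabs,bm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{colo}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RL}{\mathcal{R}_{L}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}

\title{A Sharp Law of Limiting Similarity for Pianka's and MacArthur-Levins Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article determines how large Pianka's and MacArthur-Levins measures can be between coexisting species. The setting is MacArthur's competition model on a periodic axis. The resource supply is the kernel estimator built from $n$ random items, and every translate of a given niche may invade. The characteristic function $a$ of the niche is assumed to decay like $\exp(-|\xi|^{p})$ for some $p>0$. When the noiseless model lets all species coexist, it is proved that the survivors are asymptotically equally spaced, with gap $2\pi/\Omega_n$, where $na^{2}(\Omega_n)=1$. For normal niches on a long axis, almost all neighbors have overlap $1-(\pi^{2}+o(1))/\log n$, whatever the niche width. For normal niches on a fixed axis, the spacing law holds for every pair of neighbors, and the number of species is asymptotically discrete Gumbel. In that case no fixed resource density bounded away from zero supports asymptotically more species, and densities that depend on $n$ can gain exactly a factor $\sqrt2$.
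\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}
Ecologists measure the overlap of two populations mainly in order to learn whether the two can live together. The measure of MacArthur and Levins \cite{ML} was introduced as a competition coefficient, to find out how similar coexisting species can be. Pianka \cite{Pianka} used its symmetric version to study the largest overlap that a community tolerates. The question behind both measures is known as the problem of limiting similarity.

MacArthur and Levins \cite{ML} obtained the threshold $0.544$ for three equally spaced species with normal niches and equal carrying capacities. It later turned out that the deterministic model has no limit at all, since a whole continuum of species can coexist \cite{MM,Rough}. May and MacArthur \cite{MM} argued that noise restores a limit. They assumed equal spacing and compared the smallest eigenvalue of the overlap matrix with the variance of the environment. Their argument was disputed, see \cite{Turelli,Abrams}. Gyllenberg and Mesz\'ena \cite{GM} proved that the coexistence of infinitely many species is structurally unstable. Mesz\'ena et al.\ \cite{MGPM} showed that the range of parameters which permits coexistence shrinks as species become similar. The discrete communities produced by a perturbed carrying capacity were simulated in \cite{SM}, and a review is given in \cite{Bar}. When the competition kernel is not positive definite, an unstable mode selects a spacing, but kernels given by overlaps are always positive definite \cite{Pig}. These works show that a small perturbation destroys the continuum. They do not determine how many species remain or how much they overlap.

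On the statistical side, Alodat, Alodat and Omari \cite{AAO} considered the plug-in kernel estimators of the two measures for one pair of densities. Their estimator supplies a natural perturbation. A real resource consists of finitely many items, so the carrying capacity of a species is the MacArthur-Levins measure between its niche and a kernel estimator. By MacArthur's minimum principle \cite{Mac}, the resulting community is the least squares estimator of a mixing distribution, and its species are the atoms of that estimator. For the related maximum likelihood estimator of a normal mixture, Polyanskiy and Wu \cite{PW} bounded the number of atoms by counting complex zeros. Bounds in all dimensions were obtained in \cite{HSW}, and for a randomly reweighted version in \cite{Jiang}. The degrees of freedom of least squares over measures were computed in \cite{PP}. These results give neither the leading constant in the number of atoms nor their positions.

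In this article we find the limit to similarity, with its exact constant, for the plug-in measures. The species are free to occupy any position, and equal spacing is a conclusion. For normal niches of standard deviation $w$ on a long axis, Theorem~\ref{main} and Corollary~\ref{cor} give, for almost all pairs of neighbors,
\[
\text{gap}\sim\frac{2\pi w}{\sqrt{\log n}},\qquad 1-\rho\sim\frac{\pi^{2}}{\log n}.
\]
The theorem also covers logistic, Cauchy and some non-analytic niches. As far as we know, it is the first sharp asymptotic law of limiting similarity for a perturbed continuum of species. The main step is an exact count of the zeros of the invasion fitness. We show that, after rescaling, the logarithm of the modulus of its main part converges to $|\im\zeta|$ in a complex strip.

Section~\ref{sec2} describes the model, and Section~\ref{sec3} gives the estimator and the assumptions. Section~\ref{sec4} states the known results that are needed. The main theorem is proved in Section~\ref{sec5}. Section~\ref{sec6} treats the largest overlap and the distribution of the number of species. Section~\ref{sec7} shows that the law is extremal among resource densities, and Section~\ref{sec8} evaluates the formulas.

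\section{Definitions and notations}\label{sec2}
As is customary \cite{MM,Pig}, the resource axis is a circle, $\RL:=\mathbb{R}/L\mathbb{Z}$. Functions and measures on $\RL$ are identified with their periodic extensions to $\mathbb{R}$. For a measure or a function $\nu$ on $\RL$ we put
\[
\hat\nu(\xi):=\int_{\RL}e^{-\ii\xi x}\nu(dx),\qquad \xi\in\Xi:=(2\pi/L)\mathbb{Z}.
\]
All sums over $\xi$ run over $\Xi$. For a function on $\mathbb{R}$ that is not periodic, the hat denotes the usual Fourier transform. With the inner product of $L_2(\RL)$, the two measures are
\[
\rho(f,g):=\frac{\langle f,g\rangle}{\|f\|\|g\|},\qquad \Delta(f,g):=\frac{\langle f,g\rangle}{\|f\|^{2}}.
\]

Let $\varphi$ be a symmetric pdf on $\mathbb{R}$ with characteristic function $a$, and let $f(x):=\sum_{j}\varphi(x+jL)$, so that $\hat f=a$ on $\Xi$. The species with trait $\theta\in\RL$ has the niche $f_\theta:=f(\cdot-\theta)$. All niches have the same norm, so $\rho$ and $\Delta$ agree on pairs of niches. Given a resource density $g$, the abundances in MacArthur's model \cite{ML,Mac} follow
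\[
\frac{dN_j}{dt}=N_j\Big(\Delta(f_{\theta_j},g)-\sum_{l}\Delta(f_{\theta_j},f_{\theta_l})N_l\Big).
\]
The \emph{community} supported by $g$ is the equilibrium that no trait can invade. That is, it is a finite measure $\mu\geq0$ on $\RL$ such that
\begin{equation}\label{eq}
\Delta(f_\theta,g)\leq\int_{\RL}\Delta(f_\theta,f_{\theta'})\mu(d\theta')\quad\text{for all }\theta,
\end{equation}
with equality on the support of $\mu$. For the convergence of the dynamics to such equilibria, which we do not use, see \cite{JR}.

\section{Kernel estimator and assumptions}\label{sec3}
Let $Y_1,\dots,Y_n$ be independent resource items with pdf $g$ on $\RL$. The realized supply is the kernel estimator
\[
g_n(x):=\frac{1}{nh_n}\sum_{l=1}^{n}\sum_{j\in\mathbb{Z}}K\Big(\frac{x-Y_l+jL}{h_n}\Big).
\]
We denote by $\mu_n$ the community supported by $g_n$, and by $S_n\leq\infty$ the number of points in its support. When $S_n$ is finite, we write $\mu_n=\sum_{j=1}^{S_n}N_j\delta_{\theta_j}$, with the traits in cyclic order, and we denote the gaps by $\gamma_j:=\theta_{j+1}-\theta_j$.

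\begin{assumption}[Niche assumption]\label{A1}
We have $a=e^{-\psi}>0$, where $\psi$ is regularly varying with index $p>0$. That is, $\psi(t\xi)/\psi(\xi)\to t^{p}$ as $\xi\to\infty$, for each $t>0$.
\end{assumption}

Let $\Omega=\Omega_n$ be the smallest positive solution of $na^{2}(\Omega)=1$, and define
\[
d_n:=\frac{2\pi}{\Omega_n},\qquad \varepsilon_n:=1-\rho(f_0,f_{d_n}).
\]
Regular variation gives $\Omega_n=(\log n)^{1/p+o(1)}$.

\begin{example}\label{ex}
For the $N(0,w^2)$ niche, $p=2$ and $d_n=2\pi w/\sqrt{\log n}$. For the logistic niche with scale $w$, we have $a(\xi)=\pi w\xi/\sinh(\pi w\xi)$, so $p=1$ and $d_n\sim4\pi^{2}w/\log n$. Every symmetric stable density also satisfies Assumption~{\rm\ref{A1}}. Those of index less than one are not analytic.
\end{example}

\begin{assumption}[Axis, kernel and bandwidth assumptions]\label{A2}
\leavevmode
\begin{enumerate}[label=\rm(\roman*)]
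\item The length $L=L_n\geq1$ satisfies $\log L=o(\log n)$.
\item $K$ is a bounded, symmetric pdf with compact support.
\item $h_n>0$ and $h_n\Omega_n\to0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Resource assumption]\label{A3}
We have $g=f*\lambda$ with $\lambda(x)=L^{-1}\lambda_0(x/L)$, where $\lambda_0$ is a fixed positive continuous pdf on $\mathbb{R}/\mathbb{Z}$.
\end{assumption}

\begin{remark}
Assumption~{\rm\ref{A3}} says that the community supported by $g$ itself is $\lambda$, so that all traits coexist in the absence of noise. This is the case in which a limit to similarity is in doubt. It includes the uniform resource of {\rm\cite{MM}}. Other densities are treated in Section~{\rm\ref{sec7}}.
\end{remark}

\begin{remark}
Every bandwidth allowed in {\rm\cite{AAO}} satisfies Assumption~{\rm\ref{A2}}, but no limit theorem of that paper is used. The noise level here is $n^{-1/2}$ rather than $(nh_n)^{-1/2}$, because $\Delta(f_\theta,g_n)$ is a mean of $n$ bounded i.i.d.\ variables.
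\end{remark}

\section{Auxiliary results}\label{sec4}
Besides the Berry--Esseen inequality and basic complex and Fourier analysis, we use three known results.

\begin{theorem}[\cite{BGT}, Theorems 1.5.2 and 1.5.6]\label{RV}
Under Assumption~{\rm\ref{A1}}, $\psi(t\xi)/\psi(\xi)\to t^{p}$ as $\xi\to\infty$, uniformly for $t$ in bounded subsets of $[0,\infty)$. For each $p'<p$ and all large $\xi$, we have $\psi(t\xi)\geq\frac12t^{p'}\psi(\xi)$ for all $t\geq1$.
\end{theorem}

\begin{theorem}[\cite{Hor}, Theorem 4.1.9]\label{SH}
Let $u_n$ be subharmonic functions on a connected open set in $\mathbb{C}$, uniformly bounded above on compact sets. Either $u_n\to-\infty$ uniformly on compact sets, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. Along such a subsequence, $\limsup\max_\Gamma u_n\leq\max_\Gamma u$ for every compact set $\Gamma$.
\end{theorem}

If $F\not\equiv0$ is holomorphic, the Laplacian $\nabla^2\log|F|$ is $2\pi$ times the counting measure of the zeros of $F$, with multiplicity. If subharmonic functions $u_n$ converge to $u$ in $L^1_{\rm loc}$, their Laplacians converge vaguely. Hence, for compact $\Gamma$,
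\begin{equation}\label{vague}
\limsup_{n\to\infty}\,(\nabla^2u_n)(\Gamma)\leq(\nabla^2u)(\Gamma).
\end{equation}

For a sequence $z$ with $z_{-j}=\bar z_j$, let $\bm T_k[z]:=(z_{j-l})_{0\leq j,l<k}$. Its operator norm is at most $\sum_{|j|<k}|z_j|$. If $L=2\pi$ and $\bm e(\theta):=(e^{-\ii j\theta})_{0\leq j<k}$, then
\begin{equation}\label{toep}
\bm T_k[\hat\nu]=\int\bm e(\theta)\bm e(\theta)^{*}\nu(d\theta).
\end{equation}
In particular, the rank of $\bm T_k[\hat\nu]$ is at most the number of support points of $\nu$.

\begin{theorem}[Carath\'eodory--Toeplitz, Verblunsky, Szeg\H{o}; \cite{Simon}, Chapters 1--3]\label{OP}
Let $L=2\pi$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $\bm T_k[z]\succeq0$, there is a measure $\nu\geq0$ with $\hat\nu(j)=z_j$ for $|j|<k$.
\item Let $v$ be positive and continuous. Let $\bm E(Z)$ be the square matrix of order $m+1$ with $Z$ in the lower left corner, $\bar Z$ in the upper right corner and zeros elsewhere. The numbers $Z$ for which $\bm T_{m+1}[\hat v]+\bm E(Z)\succeq0$ form a closed disc. As $m\to\infty$, its center tends to $0$ and its radius tends to $\exp\{\frac1{2\pi}\int_0^{2\pi}\log(2\pi v)\}$.
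\end{enumerate}
\end{theorem}

In (ii), the radius is $r_m=\det\bm T_m[\hat v]/\det\bm T_{m-1}[\hat v]$, and the center has modulus $r_m(1-r_{m+1}/r_m)^{1/2}$. The limit of $r_m$ is given by Szeg\H{o}'s theorem.

\section{Lemmas and main results}\label{sec5}
Assumptions~\ref{A1} and \ref{A2} are in force from now on, and $n$ is large. We put
\[
\tau:=\tfrac12\log n=\psi(\Omega),\qquad \ell:=\tau/\Omega.
\]
We write $A\lessapprox B$ if $A\leq e^{o(\tau)}B$. Error terms are uniform in the frequencies, the positions and the outcomes of the event under consideration. For fixed $b$, the number of frequencies with $|\xi|\leq b\Omega$ is $O(L\Omega)=e^{o(\tau)}$.

Up to a positive factor, the invasion fitness of the trait $\theta$ is the smooth function
\begin{equation}\label{fit}
s(\theta):=L\langle f_\theta,g_n-f*\mu_n\rangle=\sum_\xi s_\xi e^{\ii\xi\theta},\qquad s_\xi=a(\xi)\big(\hat g_n(\xi)-a(\xi)\hat\mu_n(\xi)\big).
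\end{equation}
Condition \eqref{eq} says that $s\leq0$, with equality on the support of $\mu_n$. Thus $s=s'=0$ at every support point. Moreover, for every finite measure $\nu\geq0$,
\begin{equation}\label{var}
\int|s|\,d\nu=\int s\,d(\mu_n-\nu)=\sum_\xi s_\xi\overline{(\hat\mu_n(\xi)-\hat\nu(\xi))}.
\end{equation}

\begin{lemma}\label{exist}
The community $\mu_n$ exists and is unique. Its mass is at most $L\|f\|_\infty$.
\end{lemma}
\begin{proof}
This is the minimum principle of \cite{Mac}. The functional $\|g_n-f*\mu\|^2$ is convex and weakly continuous, and it is at least $(\hat\mu(0)-1)^2/L$. Hence it has a minimizer over $\mu\geq0$. Its first order conditions are exactly \eqref{eq} for $g_n$. The function $f*\mu_n$ is unique by strict convexity, and it determines $\mu_n$ because $a>0$. Finally, $\int s\,d\mu_n=0$ gives
\[
\hat\mu_n(0)^2/L\leq\|f*\mu_n\|^2=\langle f*\mu_n,g_n\rangle\leq\hat\mu_n(0)\|f\|_\infty.\qedhere
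\]
\end{proof}

\begin{lemma}\label{sum}
Let $b\geq0$. Let $\Phi$ be continuous on $[b,\infty)$, with $\Phi(t)=O(t^{p'})$ at infinity for some $0<p'<p$. Then
\[
\sum_{|\xi|\geq b\Omega}(1+|\xi|)a(\xi)e^{\tau\Phi(|\xi|/\Omega)}\lessapprox\exp\Big\{\tau\sup_{t\geq b}\big(\Phi(t)-t^p\big)\Big\}.
\]
\end{lemma}
\begin{proof}
Write $t=|\xi|/\Omega$ and fix a large $t_1$. There are $e^{o(\tau)}$ terms with $t\leq t_1$. For them, $a(\xi)=e^{-\tau t^p+o(\tau)}$ by Theorem~\ref{RV}. Fix $p''\in(p',p)$. For $t>t_1$, the same theorem gives $a(\xi)e^{\tau\Phi(t)}\leq\exp(-\tau t^{p''}/4)$. These terms add up to $\lessapprox\exp(-\tau t_1^{p''}/5)$, which is below the claimed bound if $t_1$ is large.
\end{proof}

The sampling noise is described by the decomposition
\[
\hat g_n(\xi)=\hat K(h_n\xi)\hat g(\xi)+e^{-\tau}W_\xi,\qquad W_\xi:=\frac{\hat K(h_n\xi)}{\sqrt n}\sum_{l=1}^n\big(e^{-\ii\xi Y_l}-\hat g(\xi)\big).
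\]

\begin{lemma}\label{noise}
Let $g$, which may depend on $n$, satisfy $g\geq c_0/L$ for a constant $c_0>0$.
\begin{enumerate}[label=\rm(\roman*)]
\item The event $\mathcal W_n:=\{|W_\xi|\leq\tau L(1+|\xi|)\text{ for all }\xi\}$ has probability tending to one.
\item For every nonzero deterministic vector $(b_\xi)_{0<\xi\leq2\Omega}$, all $z\in\mathbb{C}$ and all $t>0$,
\[
\mathbb{P}\Big(\Big|\sum_\xi b_\xi W_\xi-z\Big|\leq t\|b\|_2\Big)\leq C\big(t+\sqrt{L\Omega/n}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\mathbb{E}|W_\xi|^2\leq1$ and $\sum_\xi(1+|\xi|)^{-2}=O(L)$, so (i) follows from Chebyshev's inequality. For (ii), let $P(y):=\re\sum_\xi b_\xi\hat K(h_n\xi)e^{-\ii\xi y}$. Here $\frac12\leq\hat K(h_n\xi)\leq1$, and only positive $\xi$ occur. Since $g\geq c_0/L$, the variance of $P(Y_1)$ is at least $c_0\|b\|_2^2/8$. Also $\|P\|_\infty\leq\sqrt{L\Omega}\|b\|_2$. The Berry--Esseen inequality for $\sum_lP(Y_l)$ gives the claim.
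\end{proof}

In the rest of this section Assumption~\ref{A3} holds as well. Let $\lambda_n$ be the convolution of $\lambda$ with $h_n^{-1}K(\cdot/h_n)$, so that $\lambda_n/\lambda\to1$ uniformly. With $D_\xi:=\hat\mu_n(\xi)-\hat\lambda_n(\xi)$ we have
\begin{equation}\label{split}
s_\xi=e^{-\tau}a(\xi)W_\xi-a^2(\xi)D_\xi.
\end{equation}
The next lemma shows that the fitness has size $n^{-1}$, although the noise has size $n^{-1/2}$.

\begin{lemma}\label{apriori}
Let $H^2:=\sum_\xi a^2(\xi)|D_\xi|^2$. On $\mathcal W_n$ we have $H\lessapprox e^{-\tau}$, $|D_\xi|\leq3$ and
\[
|s_\xi|\lessapprox e^{-2\tau}\ \text{ for all }\xi,\qquad |s_\xi|\lessapprox e^{-\tau}(1+|\xi|)a(\xi)\ \text{ for }|\xi|\geq\Omega.
\]
\end{lemma}
\begin{proof}
Since $\mu_n\geq0$, we have $|D_\xi|\leq2+|D_0|\leq2+H$. Apply \eqref{var} with $\nu=\lambda_n$. Using Schwarz's inequality for $|\xi|<\Omega$ and Lemma~\ref{sum} for $|\xi|\geq\Omega$, we get
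\begin{equation}\label{energy}
H^2+\int_{\RL}|s|\lambda_n=e^{-\tau}\sum_\xi a(\xi)W_\xi\overline{D_\xi}\lessapprox e^{-\tau}H+e^{-2\tau}(2+H).
\end{equation}
Hence $H\lessapprox e^{-\tau}$ and $\int|s|\lambda_n\lessapprox e^{-2\tau}$. As $L\lambda_n$ is bounded below, $|s_\xi|\leq L^{-1}\int_{\RL}|s|\lessapprox e^{-2\tau}$. The last claim follows from \eqref{split}, because $a(\xi)\lessapprox e^{-\tau}$ for $|\xi|\geq\Omega$.
\end{proof}

We now bound the gaps and the abundances from above. The method is the band-limited form of the Chebyshev--Markov--Stieltjes inequalities, with an extremal function of the type studied by Logan \cite{Logan}.

\begin{lemma}\label{gaps}
On $\mathcal W_n$, every open interval without support points of $\mu_n$ has length at most $(1+o(1))d_n$. Also, $\mu_n(\{x\})\leq(1+o(1))d_n\lambda(x)$ for all $x$.
\end{lemma}
\begin{proof}
Fix $\delta\in(0,1)$ and put $d:=d_n/(1-\delta)$. For $|\xi|\leq2\pi/d=(1-\delta)\Omega$, Lemma~\ref{apriori} gives $|D_\xi|\leq H/a(\xi)\leq n^{-c}$ with $c=c(\delta)>0$. Let $\phi$ be a continuous function on $\mathbb{R}$ such that $\phi(t)=O(t^{-2})$ and $\hat\phi$ is supported in $[-2\pi,2\pi]$. Then
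\[
\int_{\mathbb{R}}\phi\Big(\frac{\theta-x}{d}\Big)(\mu_n-\lambda_n)(d\theta)=\frac dL\sum_\xi\hat\phi(-d\xi)D_\xi e^{\ii\xi x}=o(d/L).
\]
Since $d\to0$ and $\lambda_0$ is positive and continuous, it follows that, uniformly in $x$,
\begin{equation}\label{test}
\int_{\mathbb{R}}\phi\Big(\frac{\theta-x}{d}\Big)\mu_n(d\theta)=d\,\lambda(x)\Big(\int_{\mathbb{R}}\phi+o(1)\Big).
\end{equation}
The choice $\phi(t)=\sin^2(\pi t)/(\pi t)^2$ gives $\mu_n(\{x\})\leq(1+o(1))d\,\lambda(x)$. Next take $b=\frac12+\delta$ and
\[
\phi(t)=(b^2-t^2)\frac{\cos^2(\pi t)}{(t^2-1/4)^2}.
\]
This function is entire of exponential type $2\pi$, so it is admissible by the Paley--Wiener theorem. By Poisson summation, $\int\phi=\sum_j\phi(j+\frac12)=2\pi^2(b^2-\frac14)>0$. Since $\phi\leq0$ outside $(-b,b)$, \eqref{test} shows that every interval $(x-bd,x+bd)$ meets the support. Both claims follow, as $\delta$ is arbitrary.
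\end{proof}

It remains to exclude additional species, which might be arbitrarily rare or arbitrarily close to others. Put $\kappa:=\min(p,2^p-1)/10$ and $R:=15p$, and define
\[
q(z):=\sum_{|\xi|\leq2\Omega}s_\xi e^{\ii\xi z},\qquad u_x(\zeta):=2+\frac1\tau\log|q(x+\ell\zeta)|.
\]
Let $\Gamma$ be the segment $[-R-1,R+1]-\ii\kappa/2$. The lower bound in the next lemma holds because the community cannot cancel the noise at frequencies just above $\Omega$.

\begin{lemma}\label{touch}
There are events $\mathcal E_n\subset\mathcal W_n$ with $\mathbb{P}(\mathcal E_n)\to1$ on which, uniformly in $x\in\mathbb{R}$,
\[
u_x(\zeta)\leq|\im\zeta|+o(1)\ \text{ for }|\im\zeta|\leq\kappa,\qquad \max_\Gamma u_x\geq\frac\kappa2-o(1).
\]
\end{lemma}
\begin{proof}
For $t=|\xi|/\Omega\leq2$, Lemma~\ref{apriori} gives $|s_\xi|\lessapprox\exp\{-\tau(1+\max(1,t^p))\}$. Since $t^p-1\geq\kappa(t-1)$ on $[1,2]$, we obtain
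\begin{equation}\label{growth}
\sum_{|\xi|\leq2\Omega}|s_\xi|e^{|\xi|\ell y}\lessapprox e^{\tau(y-2)},\qquad0\leq y\leq\kappa.
\end{equation}
This proves the first bound.

For the second bound, fix a small $\delta>0$. Let $\xi_0$ be a point of $\Xi$ nearest to $(1+4\delta)\Omega$, and let $j:=\lceil5p\delta\tau\rceil$. Let $\Pi$ be the law of the mean of $j$ independent uniform variables on $[-R,R]$. Then
\begin{equation}\label{filter}
\int q\big(x+\ell t-\ii\ell\kappa/2\big)e^{-\ii\xi_0\ell t}\,\Pi(dt)=\sum_{|\xi|\leq2\Omega}s_\xi\,\chi(\xi)\,e^{\ii\xi x+\xi\ell\kappa/2},
\end{equation}
where $\chi(\xi)=(\sin v/v)^j$ with $v=R\ell(\xi-\xi_0)/j$. We have $\chi(\xi_0)=1$ and $|\chi|\leq1$. Outside the band $B:=\{\xi:|\xi-\xi_0|\leq\delta\Omega\}$,
\[
|\chi(\xi)|\leq\Big(\frac{j}{R\delta\tau}\Big)^j\leq e^{-5p\delta\tau},
\]
because $j/(R\delta\tau)\to1/3$.

Put $A:=e^{\tau(\kappa/2-2)}$ and split the sum in \eqref{filter} into three parts. By \eqref{growth}, the frequencies outside $B$ contribute $\lessapprox Ae^{-5p\delta\tau}$. Inside $B$ we use \eqref{split}. The terms $a^2(\xi)D_\xi$ contribute
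\[
\lessapprox\exp\big\{\tau\big(-2(1+3\delta)^p+(1+5\delta)\kappa/2\big)\big\}\leq Ae^{-5p\delta\tau},
\]
since $\kappa\leq p/10$ and $\delta$ is small. The third part is $e^{-\tau}\sum_{\xi\in B}b_\xi W_\xi$, where $b$ is deterministic and $\|b\|_2\geq a(\xi_0)e^{\tau\kappa/2}$.

Let $x$ run over the grid $\ell\mathbb{Z}\cap[0,L)$, which has $J\leq1+L/\ell=e^{o(\tau)}$ points. Apply Lemma~\ref{noise}(ii) with $t=1/(\tau J)$ and take a union bound. With probability tending to one, at all grid points the third part has modulus
\[
\gtrapprox\exp\big\{\tau\big(-1-(1+4\delta)^p+\kappa/2\big)\big\}\geq Ae^{-9p\delta\tau/2}.
\]
It then dominates the other two parts. As $\Pi$ is a probability measure on $[-R,R]$, we conclude that $u_x(t-\ii\kappa/2)\geq\kappa/2-5p\delta$ for some $|t|\leq R$. Every real $x$ is within $\ell$ of a grid point modulo $L$. Therefore
\[
\mathbb{P}\Big(\inf_x\max_\Gamma u_x\geq\kappa/2-5p\delta\Big)\to1.
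\]
The segment $\Gamma$ does not depend on $\delta$, so we may let $\delta$ tend to zero slowly.
\end{proof}

\begin{lemma}\label{count}
On $\mathcal E_n$ we have $S_n\leq(1+o(1))L/d_n$.
\end{lemma}
\begin{proof}
Choose an arbitrary outcome in each $\mathcal E_n$ and arbitrary points $x_n$, and write $u_n:=u_{x_n}$.

\emph{Step 1: $u_n\to|\im\zeta|$ in $L^1_{\rm loc}$ on the strip $|\im\zeta|<\kappa$.} By Lemma~\ref{touch} and Theorem~\ref{SH}, every subsequence has a further subsequence converging to a subharmonic function $u$ with $u\leq|\im\zeta|$ and $\max_\Gamma u\geq\kappa/2$. In the lower half of the strip, $u+\im\zeta$ is subharmonic and nonpositive, and it vanishes at a point of $\Gamma$. By the maximum principle it vanishes identically there. Since $q$ is real on $\mathbb{R}$, we have $u_n(\bar\zeta)=u_n(\zeta)$, and the claim follows.

\emph{Step 2: removal of the high frequencies.} The function $r:=s-q$ need not be analytic, so we replace it by a polynomial. Let $0\leq j\leq\kappa\tau$. Apply Lemma~\ref{apriori} and then Lemma~\ref{sum} with $\Phi(t)=\kappa\log(t/2)$. Since $\Phi(t)\leq t^p-2^p$ for $t\geq2$, we get, uniformly in $j$,
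\[
\|r^{(j)}\|_\infty\leq(2\Omega)^j\sum_{|\xi|>2\Omega}|s_\xi|\Big(\frac{|\xi|}{2\Omega}\Big)^{\kappa\tau}\lessapprox(2\Omega)^je^{-(1+2^p)\tau}.
\]
Let $M(x)\leq\infty$ be the number of support points of the periodic measure $\mu_n$ in $[x-\kappa\ell/2,x+\kappa\ell/2]$. Select $k:=\min(M(x_n),\lfloor\kappa\tau/2\rfloor)$ of the points counted by $M(x_n)$. Let $P$ be the polynomial of degree less than $2k$ that matches $r$ and $r'$ at these points. A divided difference of $r$ of order $j$ is bounded by $\|r^{(j)}\|_\infty/j!$. Hence Newton's formula gives, for $|z-x_n|\leq\kappa\ell$,
\[
|P(z)|\leq\sum_{j<2k}\frac{\|r^{(j)}\|_\infty}{j!}(2\kappa\ell)^j\lessapprox e^{-(1+2^p)\tau+4\kappa\tau}\leq e^{-(2+6\kappa)\tau}.
\]
The entire function $F:=q+P$ agrees with $s$ to first order at the $k$ selected points. Thus each of them is a zero of $F$ of multiplicity at least two.

\emph{Step 3: counting.} On the disc $|\zeta|<\kappa$, the subharmonic functions $v_n(\zeta):=2+\tau^{-1}\log|F(x_n+\ell\zeta)|$ are uniformly bounded above. Wherever $u_n\geq-\kappa$, we have $|P/q|\leq e^{-\kappa\tau}$. By Step 1, $v_n\to|\im\zeta|$ in measure, and by Theorem~\ref{SH} also in $L^1_{\rm loc}$. The Laplacian of $|\im\zeta|$ is twice the length measure on the real axis. So \eqref{vague}, applied to $[-\kappa/2,\kappa/2]$, gives
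\[
\frac{2\pi}{\tau}\,2k\leq2\kappa+o(1).
\]
In particular $k<\lfloor\kappa\tau/2\rfloor$ for large $n$, which means that $k=M(x_n)$. Since $\tau/(2\pi)=\ell/d_n$, we have shown that $M(x_n)\leq(1+o(1))\kappa\ell/d_n$. The outcomes and the points were arbitrary, so this bound is uniform. The identity $\int_0^LM(x)\,dx=\kappa\ell S_n$ completes the proof.
\end{proof}

We can now prove the law of limiting similarity.

\begin{theorem}\label{main}
Let Assumptions {\rm\ref{A1}--\ref{A3}} hold. Then $S_n$ is finite with probability tending to one and, as $n\to\infty$,
\[
\frac{S_nd_n}{L}\xrightarrow{P}1,\qquad\max_j\frac{\gamma_j}{d_n}\xrightarrow{P}1,
\]
\[
\frac1{S_n}\sum_{j=1}^{S_n}\Big|\frac{\gamma_j}{d_n}-1\Big|\xrightarrow{P}0,\qquad\frac1{S_n}\sum_{j=1}^{S_n}\Big|\frac{N_j}{d_n\lambda(\theta_j)}-1\Big|\xrightarrow{P}0.
\]
\end{theorem}
\begin{proof}
We work on $\mathcal E_n$. The gaps add up to $L$. Each is at most $(1+o(1))d_n$ by Lemma~\ref{gaps}, and there are at most $(1+o(1))L/d_n$ of them by Lemma~\ref{count}. This proves the first two limits. The ratios $\gamma_j/d_n$ are at most $1+o(1)$ and their mean tends to one, which proves the third.

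By the third limit and a Riemann sum,
\[
\sum_jd_n\lambda(\theta_j)=\sum_j\gamma_j\lambda(\theta_j)+o(1)=1+o(1).
\]
Also $\sum_jN_j=1+D_0\to1$, and $N_j\leq(1+o(1))d_n\lambda(\theta_j)$ by Lemma~\ref{gaps}. Hence $\sum_j|N_j-d_n\lambda(\theta_j)|\to0$. Since $d_n\lambda(\theta_j)\geq c/S_n$, the fourth limit follows.
\end{proof}

\begin{colo}\label{cor}
Under Assumptions {\rm\ref{A1}--\ref{A3}},
\[
\frac1{S_n}\sum_{j=1}^{S_n}\Big|\frac{1-\rho(f_{\theta_j},f_{\theta_{j+1}})}{\varepsilon_n}-1\Big|\xrightarrow{P}0,\qquad\varepsilon_n\sim\frac{2\pi^2\|f'\|^2}{\Omega_n^2\|f\|^2},
\]
and the same holds with $\Delta$ in place of $\rho$. If $L\to\infty$, then $\varepsilon_n\sim\pi^2/\log n$ for normal niches and $\varepsilon_n\sim8\pi^4/(5\log^2n)$ for logistic niches.
\end{colo}
\begin{proof}
For $j=0,2,4$, the sums $L^{-1}\sum_\xi\xi^ja^2(\xi)$ are bounded above and away from zero, uniformly in $L\geq1$. Therefore
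\[
1-\rho(f_0,f_t)=\frac{\sum_\xi a^2(\xi)(1-\cos\xi t)}{\sum_\xi a^2(\xi)}=\frac{\|f'\|^2}{2\|f\|^2}\,t^2\big(1+O(t^2)\big),
\]
and Theorem~\ref{main} applies. As $L\to\infty$, the ratio $\|f'\|^2/\|f\|^2$ tends to $\int\varphi'^2/\int\varphi^2$. This equals $1/(2w^2)$ for the normal niche and $1/(5w^2)$ for the logistic niche of Example~\ref{ex}.
\end{proof}

\begin{remark}
For normal niches at equal gaps $d$, the smallest eigenvalue of the overlap matrix is $e^{-\pi^2w^2/d^2}$, up to a power of $w/d$ {\rm\cite{MM}}. Equating it to the noise variance $1/n$, in the manner of {\rm\cite{MM}}, suggests $d\sim d_n/2$. The true gap is twice as large. Informally, the noise leaves $L\Omega/\pi$ real Fourier modes intact, and each species accounts for two of them, through its abundance and its trait. This is only a comparison, since the noise in {\rm\cite{MM}} varies in time.
\end{remark}

\section{Results for the largest overlap and the number of species}\label{sec6}
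Theorem~\ref{main} allows a vanishing fraction of exceptional pairs. For normal niches on a fixed axis there are no exceptions, and the distribution of $S_n$ can be found.

\begin{theorem}\label{hard}
Let $L$ be fixed, let $\varphi$ be the $N(0,w^2)$ pdf, and let Assumptions {\rm\ref{A2}} and {\rm\ref{A3}} hold. Then
\[
\max_j\Big|\frac{\gamma_j}{d_n}-1\Big|\xrightarrow{P}0,\qquad\max_j\Big|\frac{N_j}{d_n\lambda(\theta_j)}-1\Big|\xrightarrow{P}0,
\]
\[
\frac{1-\max_{j\neq l}\rho(f_{\theta_j},f_{\theta_l})}{\varepsilon_n}\xrightarrow{P}1.
\]
Moreover, with $G:=\exp\int_0^1\log\lambda_0$,
\[
\sup_{j\in\mathbb{N}}\Big|\mathbb{P}(S_n\leq j)-\exp\big(-G^2n\,e^{-4\pi^2w^2j^2/L^2}\big)\Big|\to0.
\]
\end{theorem}
\begin{proof}
By rescaling we may take $L=2\pi$. Put $a_j:=a(j)$ and
\[
\sigma_j:=\frac1{\sqrt n\,a_j}=e^{w^2(j^2-\Omega^2)/2},\qquad y_j:=\frac{\hat g_n(j)}{a_j}=\hat\lambda_n(j)+\sigma_jW_j.
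\]
Then $y_0=1$ and $s_j=a_j^2(y_j-\hat\mu_n(j))$. Let $m$ be an integer nearest to $\Omega$. Both $\sigma_{m-1}$ and $1/\sigma_{m+1}$ are exponentially small in $m$. On $\mathcal W_n$ we have $|W_j|\leq Cm^2(1+|j|)$.

Put $Z:=\sigma_mW_m$. Let $k:=m$ if $|Z|>G$, and $k:=m+1$ otherwise. Since $\hat g(j)\to0$ as $j\to\infty$, Lindeberg's theorem shows that $W_m$ and $W_{m+1}$ are each asymptotically standard complex normal. Hence $\mathbb{P}(k=m)=\exp(-G^2/\sigma_m^2)+o(1)$. Also, $\exp(-G^2/\sigma_j^2)$ tends to $0$ uniformly for $0\leq j<m$, and to $1$ uniformly for $j>m$. So the last claim follows once we show that $\mathbb{P}(S_n=k)\to1$.

Fix $\delta>0$ and work on the part of $\mathcal W_n$ where $\big||Z|-G\big|$, $|W_m|$ and $|W_{m+1}|$ all exceed $\delta$. The lower limit of its probability tends to one as $\delta\to0$. On this event
\begin{equation}\label{sig}
\sigma_{k-1}\leq C,\qquad1+\sigma_k\leq C(1+|y_k|),
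\end{equation}
where the positive constants $c$ and $C$ may now depend on $\delta$.

\emph{Step 1: $\bm T_k[y]\succeq c\bm I$, while $\bm T_{k+1}[y]$ has an eigenvalue below $-c$.} In operator norm,
\begin{equation}\label{appr}
\bm T_m[y]=\bm T_m[\hat\lambda]+o(1),\qquad\bm T_{m+1}[y]=\bm T_{m+1}[\hat\lambda]+\bm E(Z)+o(1).
\end{equation}
Thus $\bm T_m[y]\succeq c\bm I$. The matrix $\bm T_{m+2}[y]$ has an eigenvalue at most $1-|y_{m+1}|$, which tends to $-\infty$. For $\bm T_{m+1}[y]$, apply Theorem~\ref{OP}(ii) to $v=\lambda\pm\eta/(2\pi)$, with $\eta>0$ so small that both limiting radii are within $\delta/2$ of $G$. If $|Z|<G-\delta$, this gives $\bm T_{m+1}[\hat\lambda]+\bm E(Z)\succeq\eta\bm I$. If $|Z|>G+\delta$, the same matrix has an eigenvalue below $-\eta$. This covers both values of $k$.

\emph{Step 2: $S_n\geq k$.} Put $\Lambda:=a_k^2(1+|y_k|)$. The mass of $\mu_n$ is bounded, so $|s_k|\leq C\Lambda$. The product $a_j\sigma_j$ does not depend on $j$. Hence \eqref{sig} gives, for $j>k$,
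\begin{equation}\label{tail}
|s_j|\leq Cm^2j\,a_j^2(1+\sigma_j)\leq Cm^2j\,\frac{a_j}{a_k}\,\Lambda\leq Cm^2j\,e^{-w^2k(j-k)}\Lambda.
\end{equation}
Apply Theorem~\ref{OP}(i) to $\bm T_k[y]-c\bm I$. We obtain a probability measure $\nu\geq c\,d\theta/(2\pi)$ with $\hat\nu(j)=y_j$ for $|j|<k$. For this $\nu$, the terms with $|j|<k$ in \eqref{var} are nonpositive. Therefore
\begin{equation}\label{all}
\max_j|s_j|\leq C\int|s|\,d\nu\leq C\sum_{j\geq k}|s_j|\leq C\Lambda.
\end{equation}
For $|j|<k$ it follows that
\[
|y_j-\hat\mu_n(j)|\leq\frac{C\Lambda}{a_{k-1}^2}\leq Cm^3\frac{a_k}{a_{k-1}}(1+\sigma_{k-1}),
\]
which is exponentially small in $m$. Thus $\bm M:=\bm T_k[\hat\mu_n]=\bm T_k[y]+o(1)\succeq c\bm I$, and $S_n\geq k$ by \eqref{toep}.

\emph{Step 3: $S_n\leq k$.} Since $\bm T_{k+1}[\hat\mu_n]\succeq0$, Steps 1 and 2 force $|y_k-\hat\mu_n(k)|\geq c$. As $\hat\mu_n(k)$ is bounded, this gives $|s_k|\geq c\Lambda$. Let $r_0$ be a large constant. By \eqref{tail} and \eqref{all}, on the circle $|z|=r_0$ the term $j=k$ of the Laurent series $\sum_js_jz^j$ exceeds all the other terms together. The same is true of the term $j=-k$ on $|z|=1/r_0$. By the argument principle, the series has exactly $2k$ zeros between these circles. Each species gives a zero of multiplicity at least two, so $S_n=k$.

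\emph{Step 4: positions and abundances.} We use the reproducing kernel argument for the spacing of quadrature nodes, see \cite{LL}. By \eqref{toep}, $\bm M=\bm V\diag(N_j)\bm V^*$, where $\bm V$ is the square matrix with columns $\bm e(\theta_j)$. Hence
\begin{equation}\label{orth}
\bm e(\theta_j)^*\bm M^{-1}\bm e(\theta_l)=\mathbf{1}\{j=l\}/N_j.
\end{equation}
By Bessel's inequality and Fej\'er's theorem, uniformly in $\theta$,
\[
\big\|\bm T_k[\hat\lambda]\bm e(\theta)-2\pi\lambda(\theta)\bm e(\theta)\big\|^2\leq2\pi\int_0^{2\pi}|\bm e(x)^*\bm e(\theta)|^2(\lambda(x)-\lambda(\theta))^2dx=o(k).
\]
By \eqref{appr}, $\bm M-\bm T_k[\hat\lambda]$ is $o(1)$ if $k=m$. If $k=m+1$, it is $\bm E(Z)+o(1)$, and then $\|\bm E(Z)\bm e(\theta)\|\leq2G$. Since $\bm M^{-1}$ is bounded, in both cases
\[
\bm M^{-1}\bm e(\theta)=\frac{\bm e(\theta)}{2\pi\lambda(\theta)}+o(\sqrt k).
\]
Now \eqref{orth} with $j=l$ gives $N_j=(1+o(1))2\pi\lambda(\theta_j)/k$. With $j\neq l$, it gives $\sin(kt/2)/\sin(t/2)=o(k)$, where $t$ is the distance between $\theta_j$ and $\theta_l$. This forces $t\geq(1-o(1))2\pi/k$.

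As $2\pi/k\sim d_n$, these bounds and Lemma~\ref{gaps} prove the first two limits. The third follows from the expansion in Corollary~\ref{cor}, because $\rho(f_0,f_t)$ is continuous and less than one for $t\neq0$ in $\RL$.
\end{proof}

\section{Results for arbitrary resource densities}\label{sec7}
We now drop Assumption~\ref{A3} and ask whether another resource density permits a tighter packing.

\begin{theorem}\label{univ}
Let $L$ be fixed, and let Assumptions {\rm\ref{A1}} and {\rm\ref{A2}} hold with $p>1$. Let $g\geq c_0/L$ for a constant $c_0>0$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $g$ does not depend on $n$, then $\mathbb{P}(S_n\leq bL/d_n)\to1$ for every $b>1$.
\item If $g$ may depend on $n$, the same holds for every $b>2^{1/p}$.
\item For every $b\in(1,2^{1/p})$ there are densities $g\geq1/(2L)$, depending on $n$, such that $\mathbb{P}(S_n\geq\lfloor bL/d_n\rfloor)\to1$.
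\end{enumerate}
\end{theorem}

The constant in (i) is attained, by Theorem~\ref{main}.

\begin{proof}
By Lemma~\ref{exist}, the mass of $\mu_n$ is bounded, so $|s_\xi|\leq Ca(\xi)$. Since $p>1$, the function $s$ is entire and $\ell\to\infty$. Let $A_n:=\max_\xi|s_\xi|$. Fix a small $\delta>0$, and let $\xi_0\in\Xi$ be nearest to $(1+\delta)\Omega$. By Lemma~\ref{noise}(ii), $|\hat g_n(\xi_0)|\geq e^{-\tau}/\tau$ with probability tending to one. This is much larger than $a(\xi_0)$, so \eqref{fit} gives $A_n\gtrapprox e^{-\tau}a(\xi_0)$. Letting $\delta\to0$ slowly, we obtain events inside $\mathcal W_n$, of probability tending to one, on which
\begin{equation}\label{An}
A_n\gtrapprox e^{-2\tau}.
\end{equation}
For (i) and (ii) we consider an arbitrary sequence of outcomes in these events.

We first show that, for constants $\beta,y>0$,
\begin{equation}\label{crit}
\sum_\xi|s_\xi|e^{|\xi|\ell y}\lessapprox A_ne^{\tau\beta y}\quad\text{implies}\quad S_n\leq(\beta+o(1))L/d_n.
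\end{equation}
The subharmonic functions $v_n(\zeta):=\tau^{-1}\log(|s(\ell\zeta)|/A_n)$ are at most $\beta y+o(1)$ on $|\im\zeta|<y$. They have period $L/\ell\to0$, and $\max_{[0,1]}v_n\geq0$. By Theorem~\ref{SH}, every subsequence has a subharmonic limit point $v$. It is invariant under real translations, so $v(\zeta)=V(\im\zeta)$ for an even convex function $V$. We have $V(0)\geq0$ and $V\leq\beta y$ on $(-y,y)$, whence $V'(0+)\leq\beta$. The Laplacian of $v$ gives the segment $[0,1]$ the mass $2V'(0+)$. So \eqref{vague} yields $(2\pi/\tau)\,2S_n\lfloor\ell/L\rfloor\leq2\beta+o(1)$, which is \eqref{crit}.

For (ii), take $\beta=2^{1/p}$ and $y=p\beta^{p-1}$. Then $\sup_{t\geq0}(ty-t^p)=\beta y-2$. Hence Lemma~\ref{sum} and \eqref{An} verify the condition in \eqref{crit}.

For (i), suppose first that $g=f*\nu$ for some measure $\nu\geq0$. As in \eqref{split}, $|s_\xi|\lessapprox e^{-\tau}(1+|\xi|)a(\xi)$ for $|\xi|\geq\Omega$. Take $\beta=y=1$. The frequencies $|\xi|<\Omega$ contribute $\lessapprox A_ne^\tau$ to the sum in \eqref{crit}. By Lemma~\ref{sum} and \eqref{An}, the others contribute $\lessapprox e^{-\tau}\lessapprox A_ne^\tau$. So \eqref{crit} applies. Suppose next that $g$ has no such representation. Every subsequence has a further subsequence along which $\mu_n$ converges weakly to some $\mu\geq0$. Then $s$ converges locally uniformly in $\mathbb{C}$ to the function with coefficients $a(\hat g-a\hat\mu)$, which is not identically zero. By Hurwitz's theorem, $S_n$ stays bounded.

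For (iii), rescale so that $L=2\pi$. Put $k:=\lfloor b\Omega\rfloor$ and $g(x):=(1+\frac12\cos kx)/(2\pi)$. Let $\nu$ be the uniform distribution on the points $2\pi j/k$. Define $D_j:=\hat\mu_n(j)-\hat\nu(j)$, $H^2:=\sum_ja^2(j)|D_j|^2$ and $I:=\int(1-\cos k\theta)\mu_n(d\theta)$. Then $\re D_k=D_0-I$, and
\[
\hat g_n(j)-a(j)\hat\nu(j)=e^{-\tau}W_j+\tfrac14\hat K(h_nk)\mathbf 1\{|j|=k\}-a(j)\mathbf 1\{j\in k\mathbb{Z},\ j\neq0\}.
\]
We insert this into \eqref{var}, whose left side is nonnegative, and estimate the noise as in \eqref{energy}. On $\mathcal W_n$ this gives
\begin{align*}
H^2+\tfrac12\hat K(h_nk)a(k)I&\leq\tfrac12a(k)H+e^{-\tau}\sum_ja(j)|W_jD_j|+C\sum_{j\geq k}a^2(j)\\
&\lessapprox e^{-\tau}H+e^{-2\tau}.
\end{align*}
Thus $H\lessapprox e^{-\tau}$ and $I\lessapprox e^{-(2-b^p)\tau}$. Since $b<2$, there is $c>0$ such that $|\hat\mu_n(j)|\leq H/a(j)\leq n^{-c}$ for $0<|j|\leq k/2$. For $k/2<j<k$, Schwarz's inequality gives $|\hat\mu_n(j)-\hat\mu_n(j-k)|\leq C\sqrt I$. Also $\hat\mu_n(0)\to1$. Hence $\bm T_k[\hat\mu_n]=\bm I+o(1)$, and $S_n\geq k$ by \eqref{toep}.
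\end{proof}

\section{Numerical illustration}\label{sec8}
The numbers below are values of the asymptotic formulas, and no simulation is involved. For normal niches on a long axis, two species at distance $d_n$ have overlap $\exp(-\pi^2/\log n)$.

\begin{center}
\begin{tabular}{lcccc}
\toprule
$n$ & $10^3$ & $10^6$ & $10^9$ & $10^{12}$\\
\midrule
$d_n/w$ & 2.39 & 1.69 & 1.38 & 1.20\\
overlap & 0.24 & 0.49 & 0.62 & 0.70\\
\bottomrule
\end{tabular}
\end{center}

The gap tends to zero, but it remains comparable to the niche width over nine orders of magnitude. This agrees with the rule of thumb in \cite{MM}. The classical overlap $0.544$ corresponds to $n\approx10^7$. For a uniform resource with $L=10w$ and $n=10^6$, the formula in Theorem~\ref{hard} gives probabilities of about $0.51$ and $0.49$ to six and seven species.

The results concern one resource axis and a supply that is constant in time. They do not cover niches whose characteristic function decays only polynomially, such as truncated densities.

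\end{document}
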